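# Failure of strong ergodic convergence for every solvable right-hand side of a variational inclusion problem, with applications to constrained linear inverse problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a maximal monotone operator $G$ on $\ell^2$ with the following property. For every $y$ in its range, the inclusion $y\in Gx$ has a unique solution, but the Cesàro means of the proximal point iterates with unit parameter fail to converge strongly for an open dense set of starting points. Such an operator exists for every averaging method that keeps a fixed share of its weight on intervals $[m,2m]$. For methods with nonincreasing weights this condition is sharp: every other such method gives strong convergence, for each maximal monotone operator on a separable Hilbert space, at a generic point of its graph. As applications, we show that the divergence condition on the anchor weights in an algorithm of Lin, Chen and Chuang can be indispensable for all solvable data. For each averaging method and step size, we also construct a convexly constrained linear inverse problem in which, for every consistent right-hand side, the averaged projected Landweber iterates fail to converge strongly from some starting points.

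**MSC:** 47H05; 47H09; 47H25; 47J25

**Keywords:** firmly nonexpansive mapping; proximal point algorithm; nonlinear ergodic theorem; strong convergence; projected Landweber method

## 1 Introduction

Let $G$ be a maximal monotone operator on a real Hilbert space $\mathcal H$, and let $y\in\mathcal H$. The variational inclusion problem asks for $x\in\mathcal H$ with $y\in Gx$. If there is a solution, the proximal point algorithm

$$x_{n+1}=J^G(x_n+y),\qquad J^G=(I+G)^{-1},\tag{1.1}$$

converges weakly to one [1]. For linear $G$ the convergence is strong [2], as it is in von Neumann's theorem on alternating projections. For nonlinear problems it need not be. This was shown by Genel and Lindenstrauss [3] for firmly nonexpansive mappings, by Güler [4] for convex minimization, and by Hundal [5] for alternating projections.

The usual remedy, which goes back to Halpern [6], is to pull the iterates towards an anchor $u$. Extending work of Boikanyo and Moroşanu [7], Lin, Chen and Chuang [8] studied the scheme

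$$\begin{cases}v_{2n+1}=a_nu+b_nv_{2n}+c_nJ^{\delta_nG_1}(I-\delta_nB_1)v_{2n},\\ v_{2n}=f_nu+g_nv_{2n-1}+h_nJ^{\gamma_nG_2}(I-\gamma_nB_2)v_{2n-1}.\end{cases}\tag{1.2}$$

They proved strong convergence to a common zero of $B_1+G_1$ and $B_2+G_2$ under conditions that include $\sum(a_n+f_n)=\infty$. They applied this to split feasibility problems and to convexly constrained linear inverse problems.

Two other remedies suggest themselves. The first is to average the iterates, as in Baillon's ergodic theorem [9]. Bauschke and Tung recently showed that Cesàro means can fail to converge strongly for firmly nonexpansive mappings [10] and for alternating projections [11]. Like the earlier examples, theirs are built for one right-hand side.

The second remedy is to disregard exceptional problems. Strong convergence holds for a generic operator in the sense of Baire category [12, 13]. In an inverse problem, however, the operator is given and only the data vary. This leads to the following question.

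*For a given operator $G$, does averaging make (1.1) strongly convergent for typical solvable right-hand sides $y$, or at least for some?*

By an *averaging method* we mean an array $\mathbf a=(a_{ln})_{l,n\ge1}$ with $a_{ln}\ge0$, $\sum_na_{ln}=1$ for each $l$, and $\lim_la_{ln}=0$ for each $n$. The *$\mathbf a$-means* of a bounded sequence $\{x_n\}$ are $\bar x_l=\sum_na_{ln}x_n$. We call $\mathbf a$ *monotone* if $a_{ln}$ is nonincreasing in $n$. Put

$$\kappa(\mathbf a)=\limsup_{l\to\infty}\ \sup_{m\ge1}\ \sum_{n=m}^{2m}a_{ln}.$$

Then $\kappa(\mathbf a)>0$ for the identity method and for Cesàro and Abel means. For weights proportional to $n^{-p}$ on $1\le n\le l$, with $0\le p\le1$, we have $\kappa(\mathbf a)>0$ exactly when $p<1$.

Our main result, Theorem 3.1, answers the question negatively whenever $\kappa(\mathbf a)>0$. There is then an operator for which the means fail to converge strongly for *every* solvable right-hand side, from an open dense set of starting points. In particular, Baillon's theorem does not hold in norm even for generic data. Theorems 3.2 and 3.3 show that, among monotone methods, $\kappa(\mathbf a)>0$ is exactly the condition for such an operator to exist. In Section 4 we draw a consequence for (1.2), and we show that for constrained linear inverse problems a similar failure can occur with any averaging method.

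## 2 Preliminaries

All Hilbert spaces are real. We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $t^+=\max\{t,0\}$. A set is *residual* if its complement is a countable union of nowhere dense sets. A mapping $T$ is *firmly nonexpansive* if

$$\|Tx-Tx'\|^2+\|(I-T)x-(I-T)x'\|^2\le\|x-x'\|^2$$

for all $x,x'$, or equivalently if $2T-I$ is nonexpansive.

**Lemma 2.1** [14]

(i) *The firmly nonexpansive self-mappings of $\mathcal H$ are exactly the resolvents $J^G$ of maximal monotone operators. For such $G$, the map $(x,y)\mapsto x+y$ is a homeomorphism of the graph of $G$ onto $\mathcal H$.*

(ii) *A continuous monotone mapping of $\mathcal H$ into itself is maximal monotone.*

(iii) *If $G$ is maximal monotone and has a zero, then $J^{\lambda G}x\to P_{G^{-1}(0)}x$ as $\lambda\to\infty$.*

**Lemma 2.2** [9] *If $T:\mathcal H\to\mathcal H$ is nonexpansive and has a fixed point, then the Cesàro means of each orbit converge weakly to a fixed point.*

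For nonexpansive $T$ and $z\in\mathcal H$, put $T_zx=Tx+z-Tz$, so that $T_zz=z$. If $T=J^G$, $y\in Gx$ and $z=x+y$, then (1.1) reads

$$x_n+y=T_z^n(x_0+y).\tag{2.1}$$

Thus varying the solvable right-hand side amounts to varying $z$ over $\mathcal H$.

**Lemma 2.3** *Let $T$ be nonexpansive with a fixed point, and let $\mathbf a$ be an averaging method.*

(i) *The starting points for which the $\mathbf a$-means of the orbit converge strongly form a closed set.*

(ii) *If $\xi_j\rightharpoonup0$ and $\limsup_j\sup_l\langle\bar x_l-z,\xi_j\rangle>0$ for some $z$, then $\{\bar x_l\}$ does not converge strongly.*

*Proof* Each mean is a nonexpansive function of the starting point, which gives (i). Part (ii) holds because $\langle\cdot,\xi_j\rangle\to0$ uniformly on compact sets. $\square$

We shall assemble our operator from input-output systems that are dissipative in the spirit of Willems [15]. A *block* $(X,e,R,\beta)$ consists of a separable Hilbert space $X$, a unit vector $e$, and mappings $R:X\to\{e\}^\perp$ and $\beta:X\to\mathbb R$ that vanish at $0$ and satisfy

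$$\|Rx-Rx'\|^2+|\beta(x)-\beta(x')|^2\le\|x-x'\|^2.\tag{2.2}$$

Given a base point $z\in X$, a state $h_0\in X$ and a real *input* $u=(u_n)_{n\ge0}\in\ell^2$, define the *trajectory* $\{h_n\}$ and the *output* $o=(o_n)_{n\ge0}$ by

$$h_{n+1}=\tfrac12\big(h_n+R(z+h_n)-Rz+u_ne\big),\qquad o_n=\beta(z+h_n)-\beta(z).\tag{2.3}$$

**Lemma 2.4** *Let $(h,u,o)$ satisfy (2.3). Let $(h',u',o')$ satisfy (2.3) with an error $d_n$ added to the right side of the first equation. Then, for all $n$,*

$$\Big(\|h_n-h_n'\|^2+\tfrac12\sum_{m<n}|o_m-o'_m|^2\Big)^{1/2}\le\Big(\|h_0-h_0'\|^2+\tfrac12\|u-u'\|^2\Big)^{1/2}+\sum_m\|d_m\|.$$

*Proof* Define $\mathcal E_n\ge0$ by

$$\mathcal E_n^2=\|h_n-h'_n\|^2+\tfrac12\sum_{m<n}|o_m-o_m'|^2+\tfrac12\sum_{m\ge n}|u_m-u'_m|^2.$$

Convexity of $\|\cdot\|^2$, the relation $R(X)\perp e$ and (2.2) give

$$\|h_{n+1}-h'_{n+1}+d_n\|^2\le\|h_n-h'_n\|^2+\tfrac12|u_n-u'_n|^2-\tfrac12|o_n-o'_n|^2.$$

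Hence $\mathcal E_{n+1}\le\mathcal E_n+\|d_n\|$. $\square$

## 3 Main results

**Theorem 3.1** *Let $\mathbf a$ be an averaging method with $\kappa(\mathbf a)>0$, for instance the Cesàro method. There is a maximal monotone operator $G$ on $\ell^2$ such that, for every $y$ in the range of $G$:*

(i) *the inclusion $y\in Gx$ has exactly one solution;*

(ii) *for an open dense set of starting points $x_0$, the $\mathbf a$-means of (1.1) do not converge strongly.*

We first describe the idea. A pulse of width $N$ travels along a line divided into cells. A monotone mapping $\Psi$ drains it over a much longer time $M$ and passes its norm on as a pulse of width $M$. The new pulse moves slowly enough to survive averaging over the times $[M,2M]$. We repeat this infinitely often, so the energy losses must be summable for every base point $z$.

The natural choice is $\Psi=S\nabla S$, where $S$ is the sum of the norms in the cells. But then $z$ adds a friction of size $S(z)$, which is too large. We therefore let the pulse carry small markers on auxiliary lines, and these switch the friction off. Monotonicity forces a reaction on the cells occupied by $z$. Since those cells do not move, the transport disperses the reaction.

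Fix $\varepsilon\in(0,\frac12)$ and integers $P,K\ge1$. Put $\delta=\varepsilon^2$, $\eta=\varepsilon^3$ and $c=\eta/10$. We write $O(t)$ for a scalar or vector of norm at most $Ct$, and $O^*(t)$ for one of norm at most $C\varepsilon^{-C}t$, where $C$ is an absolute constant.

Let $X=\ell^2(\mathbb N\cup\{0\})\oplus\ell^2(\mathbb Z)^K$, with elements $x=(x^0,x^1,\dots,x^K)$. We call $x^i$ *line $i$*. For $1\le k\le K$, let $I_k=\mathbb Z\cap[(k-1)P,kP)$. *Cell $k$* consists of the coordinates $x^i(r)$ with $r\in I_k$ and $0\le i\le K$.

Let $\phi:\mathbb R\to[0,\infty)$ be the convex function with $\phi(0)=0$ and $\phi'(t)=\min\{1,(t-2\varepsilon)^+/\varepsilon\}$. For distinct $k,i\in\{1,\dots,K\}$, define

$$\rho_k(x)=\Big(\varepsilon^2+\sum_{r\in I_k}x^0(r)^2\Big)^{1/2},\qquad q_{ki}(x)=\eta+\frac1{\delta\sqrt P}\sum_{r\in I_k}x^i(r),$$

$$S_k=\phi(\rho_k),\qquad U_{ki}=\phi(\rho_k-q_{ki}),\qquad V_{ki}=(cS_i-q_{ki})^+,\qquad S=\sum_kS_k.$$

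Finally, put

$$\Psi=\sum_kS_k\nabla S_k+\sum_{k\ne i}\Psi_{ki},\qquad \Psi_{ki}=S_i\nabla U_{ki}+(S_k-U_{ki}+V_{ki})\nabla S_i-c^{-1}V_{ki}\nabla q_{ki},$$

where the second sum is over ordered pairs.

For $z\in X$ with $\|z\|\le1$, let $E$ be the set of $k$ with $\|z^0|_{I_k}\|>\varepsilon$. Let $E'$ be the set of $k\in\{1,\dots,K\}$ such that the restriction of $z$ to cell $k$ or to line $k$ has norm greater than $\eta\delta/2$. Then

$$E\subset E',\qquad |E|\le\varepsilon^{-2},\qquad |E'|\le8\varepsilon^{-10}.$$

Let $\Pi$ be the coordinate projection onto the cells in $E'$.

**Lemma 3.1**

(i) *$\Psi$ is continuous, $\Psi0=0$, $S(0)=0$, and for all $x,x'\in X$,*
$$\langle\Psi x-\Psi x',x-x'\rangle\ge(S(x)-S(x'))^2.$$

(ii) *On the ball $\|x\|\le5$, the mappings $\Psi$ and $S$ are $O^*(1)$ and have Lipschitz constants $O^*(1)$. These bounds do not depend on $P$ or $K$.*

(iii) *Let $\|z\|\le1$, $k\notin E'$, and $f=g+\tau$ with $\|f\|\le2$. Suppose that $g$ is supported on line $0$ in cell $k$, that $\tau\ge0$ is supported on the lines $i\in E$, and that $\tau^i=3\delta/\sqrt P$ on $I_k$ for each $i\in E$. Then*
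$$(I-\Pi)\big(\Psi(z+f)-\Psi z\big)=g+O(\varepsilon),\qquad S(z+f)-S(z)=\|g\|+O(\varepsilon).$$

*Proof* (i) Only the inequality needs proof. Let $\Delta$ denote the difference of the values at $x$ and $x'$. If $Q$ is convex and differentiable and $p$ is a nonnegative function, the gradient inequalities at $x$ and $x'$ give

$$\langle\Delta(p\nabla Q),x-x'\rangle\ge\Delta p\,\Delta Q.$$

The functions $S_k$ and $U_{ki}$ are convex and $C^1$, and $q_{ki}$ is affine. Moreover $S_k-U_{ki}+V_{ki}\ge0$, because $U_{ki}-S_k\le(-q_{ki})^+\le V_{ki}$. Therefore

$$\begin{aligned}\langle\Delta\Psi_{ki},x-x'\rangle&\ge\Delta S_i\,\Delta U_{ki}+\Delta(S_k-U_{ki}+V_{ki})\,\Delta S_i-c^{-1}\Delta V_{ki}\,\Delta q_{ki}\\&=\Delta S_k\,\Delta S_i+c^{-1}\Delta V_{ki}\,\Delta(cS_i-q_{ki})\ \ge\ \Delta S_k\,\Delta S_i.\end{aligned}$$

The term $S_k\nabla S_k$ contributes at least $(\Delta S_k)^2$. Summing gives $(\Delta S)^2$.

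(ii) On the ball, each summand is $O^*(1)$ and has Lipschitz constant $O^*(1)$. It therefore suffices to show that only $O^*(1)$ summands are nonzero at any one point of the ball.

There $cS_i\le\eta/2$, so $\Psi_{ki}(x)=0$ unless either $q_{ki}(x)<\eta/2$, or both $\rho_k(x)$ and $\rho_i(x)$ exceed $2\varepsilon$. The vectors $\delta\nabla q_{ki}$ are orthonormal, so the first alternative holds for $O^*(1)$ pairs. The inequality $\rho_k(x)>2\varepsilon$ holds for $O(\varepsilon^{-2})$ indices, and $S_k(x)=0$ for all other indices.

(iii) The values of $\Psi$ are supported in the cells, and the component in cell $l$ is

$$\Big(S_l+\sum_{i\ne l}(S_i-U_{il}+V_{il})\Big)\nabla S_l+\sum_{i\ne l}\big(S_i\nabla U_{li}-c^{-1}V_{li}\nabla q_{li}\big).\tag{3.1}$$

Let $l\notin E'$. At both $z$ and $z+f$ we have $q_{li}\ge\eta/2$, and hence $V_{li}=0$, for all $i\ne l$. If also $\rho_l\le2\varepsilon$, then (3.1) vanishes. Thus $(I-\Pi)\Psi z=0$, and $(I-\Pi)\Psi(z+f)$ is (3.1) with $l=k$, evaluated at $z+f$.

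At this point, $S_i=0$ for $i\notin E\cup\{k\}$. For $i\in E$ we have $q_{ki}\ge3\ge\rho_k$, so $\nabla U_{ki}=0$. The second sum in (3.1) therefore vanishes.

Since $k\notin E'$ and $f$ vanishes on line $k$, we have $\eta/2\le q_{ik}\le3\eta/2$ for all $i\ne k$. Hence $V_{ik}=0$ and $0\le S_i-U_{ik}\le2\eta$, and this difference is zero for $i\notin E$. As $\eta|E|\le\varepsilon$ and $\|\nabla S_k\|\le1$, expression (3.1) equals $S_k\nabla S_k+O(\varepsilon)$.

Let $s=g+O(\varepsilon)$ be the part of $z+f$ on line $0$ in cell $k$. Considering the cases $\rho_k\ge3\varepsilon$ and $\rho_k<3\varepsilon$ separately, we find

$$S_k\nabla S_k=\frac{\phi(\rho_k)\phi'(\rho_k)}{\rho_k}\,s=s+O(\varepsilon).$$

Finally, $S(z+f)-S(z)=S_k(z+f)=\|s\|+O(\varepsilon)$. $\square$

For real $N\ge1$, define the pulse $p^N\in\ell^2$ by $p^N_n=(2/N)^{1/2}\exp(-n/(2N))$, $n\ge0$.

**Lemma 3.2** *There are absolute constants $\alpha>0$ and $N_0>1$ with the following property. If $N\ge N_0$ and $N^{9/8}\le M\le N^{3/2}$, then there are a block $(X,e,R,\beta)$ with $I-R$ injective, and a unit vector $\xi\in X$, such that for every base point with $\|z\|\le1$:*

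(i) *the trajectory with $h_0=0$ and input $p^N$ satisfies*
$$\|o-p^M\|\le N^{-\alpha},\qquad\langle h_n,\xi\rangle\ge\tfrac15\mathbf 1_{[N,2N]}(n)-N^{-\alpha}\quad(n\ge0);$$

(ii) *some trajectory with $\|h_0\|\le2$ and zero input satisfies $\|o-p^M\|\le N^{-\alpha}$.*

*Proof* Use the preceding construction with

$$\varepsilon=N^{-\theta},\qquad P=\lceil\sqrt{NM}\,\rceil,\qquad K=\lceil M/\sqrt\varepsilon\,\rceil.$$

Only finitely many $O^*$ estimates occur below, and their constants do not depend on $\theta$. We can therefore fix $\theta>0$ so small that every term $O^*(N^{-1/32})$ below is $O(\varepsilon)$. We then take $N_0$ large.

*Step 1: the block.* Let $D$ be the isometry that shifts every line one place to the right, and put $L=(I+D)/2$. Let $e$ be the unit vector at position $0$ of line $0$. Define

$$J=(I+\Psi/M)^{-1},\qquad R=DJ,\qquad\beta=(2/M)^{1/2}\,S\circ J.$$

Since $x=Jx+\Psi(Jx)/M$, Lemma 3.1(i) gives (2.2).

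If $h=R(x+h)-Rx$, then $\|J(x+h)-Jx\|=\|h\|$. Firm nonexpansiveness gives $J(x+h)-Jx=h$, so $h=Dh$ and $h=0$. Thus $I-R$ is injective.

The recursion (2.3) becomes

$$h_{n+1}=Lh_n+\tfrac12u_ne-\tfrac1{2M}D\big(\Psi J(z+h_n)-\Psi Jz\big).\tag{3.2}$$

For $\|x\|\le5$ we have $\|Jx\|\le5$, so Lemma 3.1(ii) yields

$$\Psi Jx=\Psi x+O^*(1/M),\qquad S(Jx)=S(x)+O^*(1/M).\tag{3.3}$$

*Step 2: the pulse and its markers.* Choose a smooth function $\psi$ supported in $[0,1/\varepsilon]$ such that $0\le\psi(t)\le\sqrt2\exp(-t)$, with equality on the right for $\varepsilon^2\le t\le1/(2\varepsilon)$, and with $\psi',\psi''=O^*(1)$. Fix a smooth compactly supported $\chi\ge0$ with $\chi=3$ on $[-1,1]$. Define $g_n$ on line $0$, and $\tau_n$ on the lines $i\in E$, by

$$g_n(r)=\frac{\exp(-n/(2M))}{\sqrt N}\,\psi\Big(\frac{n/2-r}N\Big),\qquad\tau_n^i(r)=\frac\delta{\sqrt P}\,\chi\Big(\frac{n/2-r}P\Big).$$

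Put $f_n=g_n+\tau_n$. Then $g_0=0$, $\|g_n\|\le1+O(1/N)$ and $\tau_n=O(\varepsilon)$.

Let $u'_n$ be the value of the formula for $g_n$ at $r=-1$. Then $u'_n=0$ for $n\ge n_0:=\lceil2N/\varepsilon\rceil$, where $n_0<K$, and

$$\|u'-p^N\|=O(\varepsilon)+O^*(N/M)=O(\varepsilon).\tag{3.4}$$

Taylor's formula at the midpoint gives

$$Lg_n+\tfrac12u'_ne=\exp(1/(2M))\,g_{n+1}+O^*(N^{-2}),\qquad L\tau_n=\tau_{n+1}+O^*(N^{-2}).$$

Also $g_{n+1}-Dg_n=O^*(N^{-1/2})$. Since $M\le N^{3/2}$, it follows that

$$f_{n+1}=Lf_n+\tfrac12u'_ne-\tfrac1{2M}Dg_n+O^*(N^{-1/2}/M).\tag{3.5}$$

Call $n<K$ *good* if $[n/2-N/\varepsilon,\,n/2]\subset[(k-1)P,kP)$ for some $k\notin E'$, and *bad* otherwise. Each cell boundary accounts for $O^*(N)$ bad times, and each cell in $E'$ for $O(P)$. The number of bad times is therefore

$$O^*(MN/P+N+P)=O^*(MN^{-1/16}).\tag{3.6}$$

Put $Y_n=\Psi(z+f_n)-\Psi z=O^*(1)$. For good $n$, Lemma 3.1(iii) gives

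$$(I-\Pi)Y_n-g_n=O(\varepsilon),\qquad S(z+f_n)-S(z)-\exp(-n/(2M))=O(\varepsilon).\tag{3.7}$$

For bad $n$, both left sides are $O^*(1)$.

*Step 3: the reaction.* Define $w_0=0$ and $w_{n+1}=Lw_n-\frac1{2M}D\Pi Y_n$. We claim that

$$w_n=O^*(N^{-1/32})\qquad(n\le K).\tag{3.8}$$

Write $\Pi Y_n=\sum_rY_n^{(r)}$, where $r$ runs over the $P|E'|$ positions in the cells of $E'$, and $Y_n^{(r)}$ is the part of $Y_n$ at position $r$ on all lines. Split $w_n=\sum_rw_n^{(r)}$ accordingly.

The vector $w_n^{(r)}$ is supported at positions greater than $r$, so it is orthogonal to $Y_n^{(r)}$. By convexity,

$$\|w^{(r)}_{n+1}\|^2\le\tfrac12\|w_n^{(r)}\|^2+\tfrac12\|w_n^{(r)}-Y_n^{(r)}/M\|^2=\|w_n^{(r)}\|^2+\frac{\|Y_n^{(r)}\|^2}{2M^2}.$$

Summing over $n$ and applying the Cauchy–Schwarz inequality in $r$, we obtain

$$\|w_n\|^2\le\frac{P|E'|}{2M^2}\sum_{m<K}\|Y_m\|^2=O^*(P/M)=O^*(N^{-1/16}).$$

This proves (3.8).

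*Step 4: comparison.* Put $h'_n=f_n+w_n$ for $n<K$, and $h'_n=0$ for $n\ge K$. Then $\|h'_n\|\le2$ and $h'_0=O(\varepsilon)$. By (3.3), (3.5), (3.8) and Lemma 3.1(ii), this sequence satisfies (3.2) with input $u'$ and errors

$$d_n=\tfrac1{2M}D\big((I-\Pi)Y_n-g_n\big)+O^*(N^{-1/32}/M)\qquad(n<K-1).$$

At $n=K-1$ there is the additional error $-(f_K+w_K)=O(\varepsilon)$, and $d_n=0$ for $n\ge K$. Hence (3.6) and (3.7) give

$$\sum_n\|d_n\|=O(\varepsilon K/M)+O^*(N^{-1/32})=O(\sqrt\varepsilon).$$

The same estimates show that $o'_n=\beta(z+h_n')-\beta(z)$ satisfies

$$\|o'-p^M\|^2=O(\varepsilon^2K/M)+O^*(N^{-1/16})+O(\exp(-K/M))=O(\varepsilon).$$

By (3.4) and Lemma 2.4, the trajectory in (i) satisfies

$$\|o-p^M\|+\sup_n\|h_n-h'_n\|=O(\sqrt\varepsilon).$$

Let $\xi$ be the normalized indicator of the positions $0\le r<N/4$ on line $0$. Since $g_n\ge0$, we have $\langle h'_n,\xi\rangle\ge-O(\varepsilon)$ for all $n$. If $N\le n\le2N$ and $0\le r<N/4$, the argument of $\psi$ lies in $[\frac14,1]$, so

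$$\langle g_n,\xi\rangle\ge\tfrac{\sqrt2}2\exp(-1-N/M)>\tfrac15.$$

This proves (i) with $\alpha=\theta/3$.

For (ii), start from $h'_{n_0}$ and apply Lemma 2.4 to $\{h'_{n_0+n}\}$, whose input is zero. The output is within $O(\sqrt\varepsilon)$ of $\exp(-n_0/(2M))\,p^M=p^M+O(\varepsilon)$. $\square$

*Proof of Theorem 3.1* Fix $0<\kappa<\kappa(\mathbf a)$. Let $\mathcal M$ be the set of integers $m$ such that some row of $\mathbf a$ has weight at least $\kappa$ on $[m,2m]$. It is infinite, because the columns of $\mathbf a$ tend to zero.

We choose real numbers $N_1,N_2,\dots\ge N_0$ with

$$N_j^{9/8}\le N_{j+1}\le N_j^{3/2},\qquad N_j\in\mathcal M\ \text{ for infinitely many }j.$$

To do so, take elements of $\mathcal M$, each at least the square of the preceding one. For consecutive elements $m<m'$, write $\log m'/\log m=\lambda^d$ with $d\in\mathbb N$ and $\lambda\in[\frac98,\frac32]$, and insert $m^{\lambda},\dots,m^{\lambda^{d-1}}$. Note that $\sum_jN_j^{-\alpha}<\infty$.

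Let $(X_j,e_j,R_j,\beta_j)$ and $\xi_j$ be given by Lemma 3.2 for $(N,M)=(N_j,N_{j+1})$. On $\mathcal X=\bigoplus_{j\ge1}X_j$ define

$$(Wx)_1=R_1x_1,\qquad(Wx)_j=R_jx_j+\beta_{j-1}(x_{j-1})e_j\quad(j\ge2).$$

By (2.2), $W$ is nonexpansive, and $W0=0$. So $T=(I+W)/2$ is firmly nonexpansive. If $h=W(x+h)-Wx$, then a first nonzero component of $h$ would contradict the injectivity of $I-R_j$. Hence $I-T$ is injective.

Let $z\in\mathcal X$ be arbitrary, and put $h_n=T_z^n(z+h_0)-z$. The $j$th component of $\{h_n\}$ is a trajectory of block $j$ with base point $z_j$. Its input is the output of block $j-1$, or zero if $j=1$. Choose $j_0$ such that

$$\|z_j\|\le1\quad(j\ge j_0),\qquad\sum_{j\ge j_0}N_j^{-\alpha}\le\kappa/10.$$

Let $h_0$ be the state of Lemma 3.2(ii) in block $j_0$, and zero in all other blocks. The blocks before $j_0$ then remain at zero.

By Lemma 2.4, changing the input of a block changes its output and each of its states by at most the same amount in norm. By induction and Lemma 3.2, the input of block $j>j_0$ is within $\sum_{j_0\le i<j}N_i^{-\alpha}$ of $p^{N_j}$. Consequently

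$$\langle h_n,\xi_j\rangle\ge\tfrac15\mathbf 1_{[N_j,2N_j]}(n)-\kappa/10\qquad(j>j_0,\ n\ge0).$$

If $j>j_0$ and $N_j\in\mathcal M$, some mean $\bar h_l$ therefore satisfies $\langle\bar h_l,\xi_j\rangle\ge\kappa/10$. The vectors $\xi_j$ are orthonormal, so Lemma 2.3(ii) applies. We have shown that, for every $z\in\mathcal X$, some orbit of $T_z$ starting within distance $2$ of $z$ has $\mathbf a$-means that do not converge strongly.

To obtain density, let $\mathcal H=\bigoplus_{m\ge1}\mathcal X\cong\ell^2$ and $(\widetilde Tx)_m=2^{-m}T(2^mx_m)$. Then $\widetilde T$ is firmly nonexpansive and $I-\widetilde T$ is injective.

Let $z,x\in\mathcal H$. By the preceding paragraphs, we can replace $x_m$ with a point within $2^{1-m}$ of $z_m$ so that the means of the $\widetilde T_z$-orbit fail to converge strongly in component $m$. This moves $x$ by at most $\|x_m-z_m\|+2^{1-m}$, which tends to zero as $m\to\infty$. The starting points without strong convergence are therefore dense. They form an open set by Lemma 2.3(i).

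Finally, take $G$ with $J^G=\widetilde T$. Since $y\in Gx$ is equivalent to $(I-\widetilde T)(x+y)=y$, injectivity gives (i). Relation (2.1) gives (ii). $\square$

We next show that the hypothesis $\kappa(\mathbf a)>0$ cannot be weakened for monotone methods. For a nonincreasing nonnegative sequence $(a_n)$,

$$\tfrac12\sup_nna_n\le\sup_m\sum_{n=m}^{2m}a_n\le2\sup_nna_n.$$

Hence, for a monotone method, $\kappa(\mathbf a)=0$ if and only if $\sup_nna_{ln}\to0$ as $l\to\infty$.

**Theorem 3.2** *Let $\mathbf a$ be a monotone averaging method with $\kappa(\mathbf a)=0$, and let $T$ be a nonexpansive self-mapping of a separable Hilbert space $\mathcal H$. For a residual set of $z\in\mathcal H$, the $\mathbf a$-means of every orbit of $T_z$ converge strongly.*

*Proof* Put $F=I-T$, which is monotone and continuous, and $\Omega(z)=\operatorname{Fix}(T_z)=F^{-1}(Fz)$. Fix a starting point $u$. Let $x_n(z)=T_z^nu$ and $\sigma_m(z)=\frac1m\sum_{n=1}^mx_n(z)$, and let $c(z)\in\Omega(z)$ be the weak limit of $\sigma_m(z)$. We omit $z$ when it is clear. The function

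$$\Phi(z)=\lim_n\|x_n(z)-z\|^2=\inf_n\|x_n(z)-z\|^2$$

is upper semicontinuous.

For $s\in\Omega(z)$, the sequence $\langle x_n-c,c-s\rangle$ converges, because $\|x_n-c\|$ and $\|x_n-s\|$ do. Its Cesàro means tend to zero, so

$$\langle x_n-c,c-s\rangle\to0,\qquad\Phi(s)=\Phi(c)+\|s-c\|^2.\tag{3.9}$$

For $\varepsilon>0$, let $Z_\varepsilon$ be the set of $z$ for which there are $n_j\to\infty$ and $m_j$ with $m_j/n_j\to\infty$ and $\langle x_{n_j}-c,\sigma_{m_j}-c\rangle>\varepsilon$. We claim that $Z_\varepsilon$ is nowhere dense.

Suppose instead that it is dense in an open ball with center $z_0$ and radius $r$. Choose $\Lambda$ with $\Lambda r^2>\Phi(z_0)+1$, and put

$$\Theta=\Phi+\Lambda\|\cdot-z_0\|^2,\qquad\mu=\inf_{\mathcal H}\Theta.$$

Every point with $\Theta<\mu+1$ lies in the ball.

*Step 1: descent from a point of $Z_\varepsilon$.* Let $z\in Z_\varepsilon$ and $t\in(0,1)$. Put $w_j=z+t(\sigma_{m_j}-z)$. By Lemma 2.1 there is $z_j$ with $z_j+n_jv_j=w_j$, where $v_j=Fz_j-Fz$, and $\{z_j\}$ is bounded. Since $T_zz_j=z_j-v_j$, nonexpansiveness gives

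$$2\langle v_j,x_{n+1}-z_j\rangle\le\|x_n-z_j\|^2-\|x_{n+1}-z_j\|^2.$$

Average this over $n<m_j$ and use $\langle v_j,z-z_j\rangle\le0$. We obtain

$$\|w_j-z_j\|^2=n_j\langle v_j,w_j-z_j\rangle\le\frac{n_j}{2m_j}\|u-z_j\|^2\to0.$$

Thus $\|x_{n_j}(z_j)-x_{n_j}(z)\|\le n_j\|v_j\|\to0$, and so $\Phi(z_j)\le\|x_{n_j}(z)-w_j\|^2+o(1)$. We expand the squares in $\Theta(z_j)$ and use (3.9) and $\sigma_{m_j}\rightharpoonup c$. This gives

$$\mu\le\Theta(z)-2t\big(\varepsilon+\|c-z\|^2-\Lambda\langle z-z_0,c-z\rangle\big)+t^2(1+\Lambda)\|u-z\|^2.\tag{3.10}$$

*Step 2: a suitable minimizing sequence.* Let $d$ be the infimum of $\liminf_k\|c(z^k)-z^k\|$ over all sequences with $\Theta(z^k)\to\mu$. By diagonalization, choose such a sequence with $\|c(z^k)-z^k\|\to d$. Put

$$b^k=\frac{c(z^k)+\Lambda z_0}{1+\Lambda},\qquad s^k=P_{\Omega(z^k)}b^k.$$

By (3.9), $\Theta-(1+\Lambda)\|\cdot-b^k\|^2$ is constant on $\Omega(z^k)$. Hence

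$$\Theta(s^k)+(1+\Lambda)\|z^k-s^k\|^2\le\Theta(z^k),$$

and so $\Theta(s^k)\to\mu$ and $s^k-z^k\to0$.

By Lemma 2.1(iii), the solution $p$ of $p+\lambda(Fp-Fs^k)=b^k$ tends to $s^k$ as $\lambda\to\infty$. Take $\lambda=\lambda_k$ large, and then move this solution slightly into $Z_\varepsilon$. Since $F$ is continuous and $\Theta$ is upper semicontinuous, we obtain $p^k\in Z_\varepsilon$ with

$$\Theta(p^k)\to\mu,\qquad p^k-s^k\to0,\qquad\lambda_k(Fp^k-Fs^k)-(b^k-s^k)\to0.$$

Monotonicity gives $\langle Fp^k-Fs^k,c(p^k)-s^k\rangle\ge0$, and therefore $\langle b^k-s^k,c(p^k)-s^k\rangle\ge-o(1)$. By the definitions of $b^k$ and $d$,

$$\Lambda\langle p^k-z_0,c(p^k)-p^k\rangle\le d\,\|c(p^k)-p^k\|+o(1)\le\|c(p^k)-p^k\|^2+o(1).$$

Apply (3.10) at $p^k$ and let $k\to\infty$. This gives $2\varepsilon\le t(1+\Lambda)(\|u-z_0\|+r)^2$, which is false for small $t$. The claim follows.

*Step 3: convergence.* Let $z$ lie outside all the sets $Z_{1/i}$, $i\in\mathbb N$. Put $y_n=x_n-c$ and $\varrho=\sup_n\|y_n\|$. Given $\varepsilon>0$, there is an integer $L\ge1$ such that

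$$\langle y_n,\sigma_m-c\rangle\le\varepsilon\qquad(n\ge L,\ m\ge Ln).$$

Consider a row $a_n=a_{ln}$, and put $\theta_l=\sup_nna_n$. The numbers $\pi_m=m(a_m-a_{m+1})$ are nonnegative and have sum $1$. Summation by parts gives

$$\sum_{i>n}a_iy_i=\sum_{m>Ln}\pi_m(\sigma_m-c)+\sum_{n<i\le Ln}a_iy_i-Ln\,a_{Ln+1}(\sigma_{Ln}-c).$$

The last two terms together have norm at most $L\theta_l\varrho$. The indices $n<L$ have total weight at most $L\theta_l$. Hence

$$\|\bar x_l-c\|^2=\sum_na_n^2\|y_n\|^2+2\sum_na_n\Big\langle y_n,\sum_{i>n}a_iy_i\Big\rangle\le2\varepsilon+5L\theta_l\varrho^2.$$

Since $\theta_l\to0$ and $\varepsilon$ is arbitrary, $\bar x_l\to c$. To finish, intersect the resulting residual sets over a countable dense set of starting points $u$, and apply Lemma 2.3(i). $\square$

The two theorems combine into a dichotomy.

**Theorem 3.3** *For a monotone averaging method $\mathbf a$, the following are equivalent:*

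(i) *$\sup_nna_{ln}\to0$ as $l\to\infty$.*

(ii) *For every maximal monotone $G$ on a separable Hilbert space, there is a residual set of points $(x,y)$ in the graph of $G$ for which the $\mathbf a$-means of (1.1) converge strongly from every starting point.*

(iii) *For every maximal monotone $G$ on $\ell^2$, there is at least one $y$ in the range of $G$ for which the $\mathbf a$-means of (1.1) converge strongly from a nonempty open set of starting points.*

*Proof* Theorem 3.2, Lemma 2.1(i) and (2.1) show that (i) implies (ii). Baire's theorem shows that (ii) implies (iii). If (i) fails, then $\kappa(\mathbf a)>0$, and (iii) fails by Theorem 3.1. $\square$

**Remark 3.1** Averaging methods preserve limits, so in Theorem 3.1 the iterates themselves also fail to converge strongly. The same conclusions hold for the forward iteration $x_{n+1}=x_n-(Bx_n-y)$, with the $1$-inverse-strongly monotone mapping $B=I-\widetilde T$ and any $y$ in its range.

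## 4 Applications

We first return to algorithm (1.2). Take $G_1=G_2=G-y$, $B_1=B_2=0$, $\delta_n=\gamma_n=1$ and $b_n=g_n=0$. Merging $\{a_n\}$ and $\{f_n\}$ into one sequence $\{\alpha_n\}\subset(0,1)$ gives

$$v_{n+1}=\alpha_nu+(1-\alpha_n)J^G(v_n+y).\tag{4.1}$$

By [8, Theorem 3.1], this sequence converges strongly if $y$ is in the range of $G$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For our operator, the last condition cannot be dropped for any such $y$, even if the iterates are averaged.

**Theorem 4.1** *Let $\mathbf a$ and $G$ be as in Theorem 3.1, let $y$ be in the range of $G$, and let $u\in\ell^2$. For each $v_0$ in an open dense set there is $\eta>0$ such that the $\mathbf a$-means of (4.1) fail to converge strongly whenever $\sum\alpha_n<\eta$.*

*Proof* Take $x_0=v_0$ in the set given by Theorem 3.1. The means of (1.1) then satisfy $\omega=\limsup_{l,l'\to\infty}\|\bar x_l-\bar x_{l'}\|>0$. Put $\varrho=\sup_n\|u-x_n\|$. Since

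$$\|v_{n+1}-x_{n+1}\|\le\|v_n-x_n\|+\alpha_n\varrho,$$

the means of $\{v_n\}$ are not a Cauchy sequence if $\sum\alpha_n<\omega/(2\varrho)$. $\square$

Next we consider the convexly constrained linear inverse problem

$$\text{(CCLIP)}\qquad\text{Find }v\in C\text{ such that }Av=b,$$

where $C\subset\mathcal H_1$ is closed and convex and $A:\mathcal H_1\to\mathcal H_2$ is bounded and linear. Without an anchor, the standard algorithm is the projected Landweber method [16]:

$$v_{n+1}=P_C\big(v_n-\gamma A^*(Av_n-b)\big),\qquad0<\gamma<2/\|A\|^2.\tag{4.2}$$

Varying $b$ in $A(C)$ is a more restricted perturbation than varying $z$ in Theorem 3.2, and here even methods with $\kappa(\mathbf a)=0$ can fail. As in Hundal's example [5], the iterates in our proof follow a curve that generates a cone.

**Theorem 4.2** *Let $\mathbf a$ be any averaging method, and let $\gamma\in(0,2)$. There are a closed convex cone $C$ in a separable Hilbert space, and an operator $A$ of norm $1$ with one-dimensional kernel, such that for every $b\in A(C)$ the $\mathbf a$-means of (4.2) fail to converge strongly for a nonempty open set of starting points.*

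*Proof* Let $\mathcal H_2=L^2(0,\infty)$ and $\mathcal H_1=\mathcal H_2\times\mathbb R$. Put $\psi(r)=2r^+e^{-r}$, which is $2$-Lipschitz, and $h_s=\psi(\cdot-s)$ for $s\ge0$. Then $h_s\rightharpoonup0$ as $s\to\infty$, and $\langle h_s,h_{s'}\rangle=\Gamma(s-s')$, where

$$\Gamma(r)=(1+|r|)e^{-|r|},\qquad\Gamma'(r)=\tfrac12\big(\psi(-r)-\psi(r)\big),\qquad|\Gamma''|\le1.$$

Let $C$ consist of the pairs $(\int h_s\,d\mu(s),t)$, where $\mu$ is a nonnegative Borel measure on $[0,\infty)$ of mass at most $t$. This convex cone is closed, because bounded sets of measures are relatively weak-$*$ compact and each function $s\mapsto\langle h_s,x\rangle$ belongs to $C_0[0,\infty)$.

Put $A(x,t)=e^{-w/2}x$. Here $w$ is continuous, $w(0)=0$, and $w$ is affine on each $[j,j+1]$ with slope at least $(j+1)^2$. The slopes will be chosen in Step 2. Clearly $\|A\|=1$ and $\ker A=\{0\}\times\mathbb R$.

*Step 1: the iterates follow the curve for every $b$.* Define $\omega(s)=2\int_0^\infty e^{-w(s+r)}\psi(r)\,dr$. For $s\ge2$ we have

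$$0<\gamma\omega(s)\le8s^{-4}e^{-w(s)}\le\tfrac12e^{-w(s)}.$$

The integrand is $re^{-s^2r}$ times a decreasing function of $r$. After normalization it is therefore a probability density with mean at most $2/s^2$. Consequently, uniformly in $s'\ge0$,

$$\langle e^{-w}h_s,h_{s'}\rangle=\tfrac12\omega(s)\big(\psi(s-s')+O(s^{-2})\big).$$

Given $s_0\ge2$, let $\Delta_n=\gamma\omega(s_n)$ and $s_{n+1}=s_n+\Delta_n$, so that $s_n\to\infty$. Put $\nu_n=h_{s_{n+1}}-h_{s_n}+\gamma e^{-w}h_{s_n}$. Taylor's formula for $\Gamma$ gives

$$\langle\nu_n,h_s\rangle=\Delta_n\big(\tfrac12\psi(s-s_n)+O(s_n^{-2})\big)\qquad(s\ge0).\tag{4.3}$$

Let $b=A(x^\dagger,t^\dagger)$, where $x^\dagger=\int h_s\,d\mu^\dagger(s)$ and $\mu^\dagger$ has mass at most $t^\dagger$. Put $p_n=(x^\dagger+h_{s_n},t^\dagger+1)\in C$, and start (4.2) at $v_0=p_0$. Write $v_n=(x_n,t_n)$ and $d_n=v_n-p_n$. The point $(x^\dagger,t^\dagger+1)$ is a solution at distance $1$ from $v_0$, so $t_n\le t^\dagger+2$.

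The variational inequality for $P_C$, tested with $p_{n+1}$, reads

$$\big\langle d_{n+1}-(I-\gamma A^*A)d_n+(\nu_n,0),\,d_{n+1}\big\rangle\le0.$$

Using $\|I-\gamma A^*A\|\le1$, (4.3), $\psi\ge0$ and $\psi(\Delta_n)=O(s_n^{-2})$, we obtain

$$\begin{aligned}\|d_{n+1}\|^2-\|d_n\|^2&\le2\langle\nu_n,x^\dagger+h_{s_{n+1}}-x_{n+1}\rangle\\&\le\Delta_n\int\psi(s-s_n)\,d\mu^\dagger(s)+O\big((t^\dagger+2)\Delta_ns_n^{-2}\big).\end{aligned}$$

Now $\sum_n\Delta_ns_n^{-2}=O(1/s_0)$. The sum $\sum_n\Delta_n\psi(s-s_n)$ is $O(1)$ and vanishes for $s\le s_0$. Hence

$$\sup_n\|d_n\|^2=O\big(\mu^\dagger((s_0,\infty))+(t^\dagger+2)/s_0\big).$$

For each $b$ we can thus choose $s_0$ so large that $\sup_n\|d_n\|\le\frac1{10}$.

*Step 2: choice of the slopes.* Choose any admissible slopes on $[0,3]$. Suppose that $w$ is defined on $[0,j+1]$, where $j\ge2$. For $s\le j$ we have $\omega(s)\ge2e^{-w(j+1)}\int_0^1\psi$. So there is $m_j$, independent of $s_0$ and of the later slopes, such that $s_n\ge j$ for $n\ge m_j$.

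Choose a row $l_j$ and an integer $m'_j$ such that this row has weight at least $\frac12$ on $[m_j,m_j']$. Then take the slope on $[j+1,j+2]$ so large that $e^{-w(j+2)}\le1/m'_j$. This defines $w$ independently of $b$.

Every increment $\Delta_n$ is at most $\frac12$, and it is at most $1/m_j'$ once $s_n\ge j+2$. For $j\ge s_0$ and $m_j\le n\le m'_j$, we therefore have $j\le s_n\le j+4$. Since $\Gamma\ge0$, Step 1 gives

$$\langle\bar x_{l_j}-x^\dagger,h_{j+2}\rangle\ge\tfrac12\Gamma(2)-\tfrac1{10}>\tfrac1{10}\qquad(j\ge s_0).$$

Lemma 2.3 completes the proof. $\square$

**Remark 4.1** Problem (CCLIP) is the split feasibility problem with $Q=\{b\}$. For the cone and operator of Theorem 4.2, the anchored method of [8, Theorem 4.7] converges strongly, under its parameter conditions, for every $b\in A(C)$ and every starting point. The $\mathbf a$-means of (4.2) have this guarantee for no $b\in A(C)$.
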